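# Spontaneous Overshoot in Gaussian Point-Process Filters at Constant Event Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Poisson stream of constant rate has no outages, but it produces silences of every length by chance. We determine what these silences cost a Gaussian point-process filter that runs indefinitely. For event rate $\Lambda$ and process noise $q_c$, the stationary post-event rate of the continuous-time filter has a power-law tail of index $\min_{j\ge1}\{3\Lambda/(jq_c)+(j-1)/2\}$. The minimizer is the number of events in the burst that causes the overshoot, and it increases by one whenever $3\Lambda/q_c$ passes a triangular number. The average excess log loss is finite if and only if $q_c<9\Lambda$. Above this threshold the cumulative loss grows superlinearly and has a stable limit law. Binning removes the threshold in opposite directions. The explicit filter's loss almost surely outgrows every polynomial, for all parameter values. The implicit filter's average loss is always finite, and we find its order as the bins shrink.

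**Index Terms**—Extended Kalman filter, heavy tails, implicit update, long-run risk, point processes.

## I. Introduction

Gaussian point-process filters [2] track a log intensity with an explicit update [3], an implicit update [4], or their common continuous-time (CT) limit [5]. Qin and Wang [1] showed that an imposed silence of length $L$ raises the gain to about $q_cL/3$, after which the CT filter has expected loss $\Omega(e^{q_cL/9}/(q_cL))$. Their theory concerns one wake-up from a fixed initial state. We ask what happens in the long run when no silence is imposed and the true rate never changes.

A gap of length $L$ then has probability $e^{-\Lambda L}$, so the bound of [1] suggests a difficulty at $q_c=9\Lambda$. It leaves open whether other event patterns do more damage, since each wake-up sets the initial state of the next. We find that a single gap does fix the threshold for the mean loss. However, it gives the wrong tail exponent whenever $q_c<3\Lambda$.

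Long-run guarantees for score-driven filters [6], [7] assume a fixed learning rate, and in [7] the divergence of explicit Poisson filters is observed by simulation with a moving target. Livieri and Palmari [8] obtain exact stationary moment boundaries for fixed-gain scale filters, where the heavy tail is inherited from the innovations. Kalman filters with lost observations have a critical arrival rate [9] and power-law errors [10] when the plant is unstable. Those exponents come from renewal theory, as for random affine recursions [11]. Here the data are light-tailed, the target is constant, and nothing is lost. The tail is produced by the feedback between the filter's own mean and variance.

The results are as follows:

- We prove that the CT filter is uniformly ergodic at event times and find the exact tails of its overshoot and loss (Proposition 1).
- We locate the threshold $q_c=9\Lambda$ and give the growth of the loss below, at, and above it (Proposition 2).
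- We show that the explicit filter has infinite average loss at every bin width, and find its almost-sure growth rate (Proposition 3).
- We show that the implicit filter has finite average loss, which stays bounded as the bins shrink exactly when $q_c<9\Lambda$ (Proposition 4).

We take the silence law and the CT invariant from [1]. Appendices A–E contain the complete proofs.

## II. Model, Filters, and Loss

This section defines the three filters and a region of states that none of them can leave. Events form a Poisson process $N_t$ of rate $\Lambda>0$. Each filter models the log rate as a random walk with variance $q_c>0$ per unit time.

For bin width $\Delta$, put $q=q_c\Delta$ and $m=\Lambda\Delta$. The state consists of the predicted count $s>0$ and the prior variance $v\ge q$. A count $C\sim\operatorname{Pois}(m)$ produces the next state $(s',v')$, where $v'=V'+q$ and

$$\text{E:}\quad V'=\frac{v}{1+vs},\qquad s'=s\,e^{V'(C-s)},\tag{1}$$

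$$\text{I:}\quad s'=s\,e^{v(C-s')},\qquad V'=\frac{v}{1+vs'}.\tag{2}$$

The CT filter has rate $\lambda>0$ and variance $W>0$, with

$$\dot\lambda=-W\lambda^2,\quad \dot W=q_c-W^2\lambda\ \text{ between events},\qquad \lambda\mapsto\lambda e^{W}\ \text{ at events}.\tag{3}$$

As in [1], we score the median prediction against an oracle that knows $\Lambda$. Let $s(i)$ and $C(i)$ be the prediction and the count in bin $i$. Up to time $T=H\Delta$, the binned and CT losses are

$$\mathcal R_T=\sum_{i\le H}\Big[s(i)-m-C(i)\log\frac{s(i)}m\Big],\qquad \mathcal R_T=\int_0^T(\lambda_t-\Lambda)\,dt-\int_0^T\log\frac{\lambda_{t-}}\Lambda\,dN_t.\tag{4}$$

We write

$$\beta=\frac{3\Lambda}{q_c},\qquad \alpha=\frac{9\Lambda}{q_c},\qquad z=\frac{3sv^2}{2q}\ \text{ (E, I)},\qquad z=\frac{3\lambda W^2}{2q_c}\ \text{ (CT)}.\tag{5}$$

By [1], $z\to1$ in an unending silence. This limit is also an exact barrier.

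**Lemma 1 (Invariant region).** *For each of the three filters and every input, the region $z\ge1$ is invariant. Every initial state enters it after finitely many events.*

## III. Overshoot

The largest overshoots come from a long gap followed by a burst, and the size of the burst depends on $\beta$. Define

$$\gamma_j=\frac\beta j+\frac{j-1}2,\qquad \gamma=\min_{j\ge1}\gamma_j,\qquad \mathcal J=\{j:\gamma_j=\gamma\}.\tag{6}$$

Thus $j\in\mathcal J$ exactly when $j(j-1)/2\le\beta\le j(j+1)/2$. Let $\lambda^+$ be the CT rate just after an event. Let $\ell$ be the loss from one gap together with the event that ends it.

**Proposition 1 (Stationary tails).** *The post-event states of the CT filter form a Markov chain with a unique stationary law. The chain is uniformly ergodic on the absorbing set $\{z\ge e^W\}$. Under the stationary law, as $y\to\infty$,*

$$\Pr(\lambda^+>y\Lambda)\sim A\sum_{j\in\mathcal J}c_j\Big(\frac{2j^2}{\beta\,y\log^2y}\Big)^{\gamma},\tag{7}$$

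$$\Pr(\ell>y)\sim A\sum_{j\in\mathcal J}c_j\Big(\frac{j\,\omega}{y\log y}\Big)^{3\gamma}.\tag{8}$$

*Here $\omega=\mathrm B(\tfrac16,\tfrac13)/9\approx0.935$, with $\mathrm B$ the beta function, and*

$$c_j=\frac{\beta^j}{\gamma\,j!\,\prod_{i=1}^{j-1}(i+2\beta/j)}.$$

*The constant $A=A(\beta)$ is the stationary expectation in (18) and satisfies $1<A<e^{1.32\beta}$.*

*Sketch.* A gap builds variance $W$ with probability about $e^{-\beta W}$. After $i$ events at this gain, the rate is about $e^{iW}$ and the variance survives only for a time of about $e^{-iW}$. A burst of $j$ events at full gain therefore has probability about $\exp\{-(\beta+j(j-1)/2)W\}$, and it produces the rate $e^{jW}$. Appendix B shows that all other histories are negligible. ∎

**Table I. The first four regimes**

| $q_c/\Lambda$ | Events in the dominant burst | Tail index $\gamma$ |
|---|---|---|
| above $3$ | 1 | $\beta$ |
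| $1$ to $3$ | 2 | $\beta/2+1/2$ |
| $1/2$ to $1$ | 3 | $\beta/3+1$ |
| $3/10$ to $1/2$ | 4 | $\beta/4+3/2$ |

For small process noise, $\gamma\sim\sqrt{6\Lambda/q_c}$. This is far below the index $3\Lambda/q_c$ that a single wake-up would give.

**Corollary 1 (Moments).** *For an integer $p\ge1$, the stationary moment $\mathbb E(\lambda^+)^p$ is finite if and only if $q_c\le6\Lambda/\{p(p+1)\}$. The loss $\ell$ has finite variance if and only if $q_c\le9\Lambda/2$.*

*Proof.* The index $\gamma$ increases strictly with $\beta$. It equals $p$ at $\beta=p(p+1)/2$ and $2/3$ at $\beta=2/3$. At these endpoints, the logarithms in (7) and (8) make the moments converge. ∎

## IV. The Loss Threshold

The CT filter is ergodic for every process noise, but its average loss need not be finite.

**Proposition 2 (Long-run CT loss).** *From any initial state, as $T\to\infty$:*

1. *If $q_c<9\Lambda$, then $\mathcal R_T/T\to\Lambda\,\mathbb E\ell<\infty$ almost surely.*
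2. *If $q_c=9\Lambda$, then $\mathcal R_T/(\Lambda T\log\log T)\to A\omega$ in probability.*
3. *If $q_c>9\Lambda$, then*

$$\frac{\log T}{\alpha\omega\,(A\Lambda T)^{1/\alpha}}\,\mathcal R_T\ \Rightarrow\ Z_\alpha,\qquad \mathbb Ee^{-uZ_\alpha}=e^{-\Gamma(1-\alpha)u^\alpha}.\tag{9}$$

For $q_c=0.2$/s, the threshold is one event per 45 s. At one event per 90 s, the cumulative loss is of order $T^2/\log T$ and remains random after normalization.

## V. The Explicit Update

The explicit filter applies one gain to all events in a bin, so the variance cannot collapse during a burst. As a result, no choice of parameters keeps its average loss finite.

**Proposition 3 (Superpolynomial explicit loss).** *For all $q_c,\Lambda,\Delta>0$ and any initial state, almost surely*

$$\log\mathcal R^{E}_T\sim\frac{q_c}{12\Lambda}\,\frac{(\log T)^2}{\log\log T}.\tag{10}$$

*Sketch.* Among $H$ bins, a run of $n$ zeros followed by a count $C$ occurs when $mn+C\log C\lesssim\log H$. It raises the log rate to about $qnC/3$. This product is largest when each term of the constraint equals $\frac12\log H$. ∎

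The constant in (10) does not depend on $\Delta$.

## VI. The Implicit Update

The implicit filter has finite average loss at each bin width, and the CT threshold reappears as the bins shrink. Start it in $z\ge1$. Let $\underline r(\Delta)$ and $\overline r(\Delta)$ be the lower and upper limits of $\mathbb E\mathcal R^I_T/T$ as $T\to\infty$.

**Proposition 4 (Long-run implicit risk).** *For every $\Delta>0$, $\overline r(\Delta)<\infty$. Fix $q_c$ and $\Lambda$ and let $\Delta\downarrow0$. If $q_c<9\Lambda$, then $\overline r(\Delta)=O(1)$. Otherwise*

$$\underline r(\Delta)\asymp\overline r(\Delta)\asymp\begin{cases}\log\log(1/\Delta),&q_c=9\Lambda,\\[2pt] \Delta^{-(1-\alpha)/3}\{\log(1/\Delta)\}^{-(2+\alpha)/3},&q_c>9\Lambda.\end{cases}\tag{11}$$

*Sketch.* The potential $z^{1/3}/v+s$ bounds the total predicted count until the next event. From one event to the next, its expectation contracts up to an additive term due to long gaps. The implicit step saturates once the gain is near $\log(1/\Delta)$, and this truncates the divergent CT expectation. ∎

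## VII. Conclusion

The gaps of a constant-rate stream are enough to make a Gaussian point-process filter heavy-tailed. On the same stream, the average loss is always infinite for the explicit filter, always finite for the implicit filter, and finite for their common limit exactly when $q_c<9\Lambda$.

These statements are asymptotic, and we report no experiments. When $q_c/\Lambda$ is small, the growth in (10) appears only at very long horizons. The silence–wake cells of [1] have $q_c/\Lambda\le0.2$, which is below the loss threshold and within the regime of multi-event bursts.

## Appendix A. Conventions

This appendix fixes the units, states the quoted results, and proves two deterministic lemmas. Rescaling time leaves $z$, the variances, and the loss unchanged. We therefore take $q_c=3$, so that $\Lambda=\beta$, $q=3\Delta$, and $m=\beta\Delta$. The letters $K$ and $c$ denote positive constants that may change from line to line.

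We use two known results.

- **Silence law** [1, Prop. 1]. For E and I, with fixed $q$ and a fixed initial state, the state after $k$ zero counts satisfies $v_k=qk/3+O(\log k)$ and $s_k\sim6/(qk^2)$.
- **Doeblin's theorem** [12, Chs. 16–17]. Suppose $P^2(x,\cdot)\ge c\mu$ for all $x$ and some probability measure $\mu$. Then there is a unique stationary law $\pi$, and $\sup_x\|P^n(x,\cdot)-\pi\|_{\rm TV}\le K\varrho^n$ for some $\varrho<1$. Any two copies of the chain can be coupled to agree eventually, and the strong law holds from every start. By [13], stationary covariances satisfy $|\operatorname{Cov}(f(X_0),f(X_n))|\le K\varrho^{n/2}\pi(f^2)$. The same conclusions hold for the chain of consecutive pairs.

### A. Proof of Lemma 1

For the CT filter, $z=\lambda W^2/2$ and

$$\dot W=3-2z,\qquad \dot z=-\frac{6z(z-1)}W,\qquad z\mapsto ze^W\ \text{at events}.\tag{12}$$

Hence $z\ge1$ is invariant. While $z<1$, both $W$ and $z$ increase, and each event multiplies $z$ by at least $e^{W(0)}$.

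For E, put $g=V'$ and $d=gs\in(0,1)$, so that $g=v(1-d)$. Since $(g+q)^2\ge g^2+2gq$ and $e^d\le1+d+d^2$,

$$z'\ge e^{gC-d}\{z(1-d)^2+3d\}\ge e^{gC}\min(z,1).\tag{13}$$

While $z<1$, we also have $g\ge v-sv^2\ge q/3$.

For I, put $d=vs'$. Since $e^{-d}+3d(1+d)\ge(1+d)^2$,

$$z'\ge\frac{ze^{vC-d}}{(1+d)^2}+\frac{3d}{1+d}\ge\min(ze^{vC},1),\tag{14}$$

and $v\ge q$. Both claims follow. ∎

### B. A uniform silence bound

**Lemma 2.** *For E or I, suppose $qs_0\le1$. After $k\ge0$ zero counts, with $t=(k+1)\Delta$ and absolute constants,*

$$s_k\le K\Delta/t^2,\qquad v_k\ge\max\{ct,\ t-K\Delta\log(k+2)\}.\tag{15}$$

*Proof.* Put $u=1/s$. A zero count acts by

$$\text{E: }\ u'=ue^{v/(u+v)},\quad \frac1{V'}=\frac1v+\frac1u;\qquad\quad \text{I: }\ u'e^{-v/u'}=u,\quad \frac1{V'}=\frac1v+\frac1{u'}.$$

Both maps are nondecreasing in $(u,v)$, so the orbit dominates the one started at $u=v=q$. In the variables $(u/q,v/q)$, that orbit does not depend on $q$. The silence law applied to it gives (15). ∎

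## Appendix B. Overshoot

This appendix proves Proposition 1. Let $X_n=(W_n,z_n)$ be the state just after event $n$, and let $G_n\sim\operatorname{Exp}(\beta)$ be the preceding gap. Let $x_n=z_ne^{-W_n}$ be the value of $z$ just before the event. By Lemma 1, every orbit enters the set $\{z\ge e^W\}$ at an event and is in it at all later events. We work on this set.

### A. Scale and age

For $z>1$, define

$$\psi(z)=\frac{z^{1/2}}{(z-1)^{1/6}},\qquad a(z)=\frac16\int_z^\infty\frac{dx}{x^{1/2}(x-1)^{7/6}},\qquad \sigma=\frac W{\psi(z)},\qquad \tau=\sigma a(z).$$

By (12), $\dot\sigma=0$ and $\dot\tau=1$ between events. The scale $\sigma$ is a form of the invariant in [1], and we call $\tau$ the age.

The ratio $\psi(z)/z^{1/3}$ decreases to one, and $a(z)\le\psi(z)/z$. After any event, therefore,

$$\sigma_n\le W_ne^{-W_n/3}\le3/e,\qquad \tau_n\le W_ne^{-W_n}\le1/e.$$

Evaluating the age at the end of a gap gives

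$$G_n\le G_n+\tau_{n-1}=\sigma_{n-1}a(x_n)\le W_n/x_n,\tag{16}$$

$$W_n=G_n+\tau_{n-1}+\sigma_{n-1}\chi(x_n),\qquad\chi=\psi-a.\tag{17}$$

Integration by parts shows that

$$\chi(z)=z^{-1/2}(z-1)^{5/6}+\frac12\int_z^\infty x^{-3/2}(x-1)^{-1/6}dx.$$

Thus $\chi$ is positive and continuous on $[1,\infty)$, with $\chi(1)=b:=\frac12\mathrm B(\frac23,\frac56)\approx0.862$.

Since $a$ decreases from $\infty$ to $0$, (16) and (17) give two facts, both uniform in $X_{n-1}$:

- **(U1)** If $G_n$ lies in a compact subset of $(0,\infty)$, then $(W_n,x_n)$ lies in a compact subset of $(0,\infty)\times[1,\infty)$.
- **(U2)** As $G_n\to\infty$, $x_n\to1$.

### B. Ergodicity

Consider $\sigma_1=W_1/\psi(x_1e^{W_1})$ as a function of $G_1$. By (U1), its value at $G_1=1$ is at least some $2\varepsilon>0$. Since $W_1\ge G_1$ and $\sigma_1\le W_1e^{-W_1/3}$, its value at a large enough $t_1$ is at most $\varepsilon$. By (U1) and (12), it is $K$-Lipschitz on $[1,t_1]$. None of these constants depends on $X_0$.

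Every Borel set $B\subset[\varepsilon,2\varepsilon]$ thus has a preimage in $[1,t_1]$ of measure at least $|B|/K$. Hence $\Pr(\sigma_1\in B\mid X_0)\ge c|B|$.

Given $X_1$, the age $\tau_1+G_2$ has density at least $\beta e^{-2\beta}$ on $[1,2]$. The pair $(\sigma_1,\tau_1+G_2)$ determines $X_2$, so Doeblin's condition holds. For the rest of this appendix the chain is stationary with law $\pi$.

### C. Decomposition into bursts

Call event $n$ *fresh* if $x_n\le3/2$, and *chained* otherwise. By (12), $W$ decreases throughout the gap before a chained event. Let $\nu$ be the restriction of $\pi$ to fresh states, and let $Q$ be the transition kernel restricted to chained events.

For a fresh event, (17) gives $W_n\le G_n+K$. Hence $\nu(e^{rW})<\infty$ for $r<\beta$. On fresh events $W_n$ increases with $G_n$, with derivative $3-2x_n$. By (17) and (U2), the density of $W$ under $\nu$ is

$$(1+o(1))\,A\beta e^{-\beta w}\quad(w\to\infty),\qquad A=\mathbb E_\pi\,e^{\beta(\tau+b\sigma)}.\tag{18}$$

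In particular, $1<A\le e^{\beta(1+3b)/e}<e^{1.32\beta}$. Iterating the identity $\pi=\nu+\pi Q$ gives

$$\pi=\sum_{j=1}^n\nu Q^{j-1}+\pi Q^n.\tag{19}$$

**Lemma 3.** *Let $p>0$ be a noninteger. Then $\nu Q^{j-1}(z^p)<\infty$ if $p<\gamma_j$, and $\pi Q^n(z^p)<\infty$ if $n>2p+1$.*

*Proof.* A chained step from $(W,z)$ reaches a pre-event value $x\in(3/2,z)$ and the variance $W'=W\psi(x)/\psi(z)\le W$. On this range, $x\le\psi(x)^3\le\sqrt3\,x$, and (12) gives $|dt|\le W'dx/(2x^2)$. For real $u\ne1$, $r\ge0$, and $\varepsilon>0$, it follows that

$$Q(z^ue^{rW})\le\frac\beta2\int_{3/2}^zx^{u-2}W'e^{(r+u)W'}dx\le K\big\{1+z^{u-1}e^{((r+u)_++\varepsilon)W}\big\}.$$

To see the last inequality, note that the part with $W'\le1$ is at most $K(1+z^{u-1})$. On the other part, $W>1$ and $x\ge z/(\sqrt3W^3)$. The integral of $x^{u-2}$ there is at most $Kz^{u-1}W^{3|u-1|}$, and $e^{\varepsilon W}$ absorbs the powers of $W$.

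Put $r_i=ip-i(i-1)/2$. Since $r_i<0$ implies $p<i$, we have $((r_i)_++p-i)_+=(r_{i+1})_+$. Induction gives, for every $\varepsilon>0$,

$$Q^i(z^p)\le K\big\{1+z^{p-i}e^{((r_i)_++\varepsilon)W}\big\}.$$

If $i>2p+1$, then $r_i<0$ and $p-i<-1$. The right side is then bounded, because $z\ge e^W$.

On fresh states, $e^W\le z\le\frac32e^W$. The bound for $i=j-1$ becomes $K\{1+e^{((r_j)_++\varepsilon)W}\}$. For small $\varepsilon$, this is $\nu$-integrable when $r_j<\beta$, that is, when $p<\gamma_j$. ∎

Call a probability *negligible* if it is $O(y^{-\gamma-c})$ for some $c>0$. Lemma 3 and Markov's inequality give $\pi(z>y)\le y^{-\gamma+o(1)}$. Taking $p$ slightly above $\gamma$ and $n>2p+1$ shows further that all terms of (19), other than those with $j\in\mathcal J$, give negligible mass to $\{z>y\}$.

### D. Events with small gain

Let $U$ be either $\lambda=2z/W^2$ or $\sigma^{-3}=\psi(z)^3/W^3$. In both cases $U_n\le e^{W_n}U_{n-1}$. For $\lambda$, this holds because $\lambda$ decreases during a gap. For $\sigma^{-3}$, it holds because $\psi(z)/z^{1/3}$ decreases.

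Fix $0<\delta\le1/4$ with $\delta\gamma<1/6$ and $\delta<1/\max\mathcal J$. Suppose that $W_n\le\delta\log y$ and $G_n>y^{-1/6}$. By (16), $W_n>y^{-1/6}$ and $z_n\le W_ny^{1/6+\delta}$. Since $z_n-1\ge W_n$,

$$\lambda_n\le2y^{1/3+\delta},\qquad \sigma_n^{-3}\le z_n^{3/2}W_n^{-7/2}\le y^{7/12+3\delta/2}.$$

Both are below $y$ for large $y$. As $G_n$ is independent of $U_{n-1}$,

$$\Pr(U>y,\ W\le\delta\log y)\le\beta y^{-1/6}\Pr(U>y^{1-\delta}).\tag{20}$$

On $\{W>\delta\log y\}$ we have $U\le z$ for large $y$. The exponent $\gamma_U=\liminf\{-\log\Pr(U>y)/\log y\}$ therefore satisfies

$$\gamma_U\ge\min\{\gamma,\ 1/6+(1-\delta)\gamma_U\}.$$

Since $\delta\gamma<1/6$, this forces $\gamma_U\ge\gamma$. Consequently the probability in (20) is negligible.

### E. The dominant burst

It remains to evaluate $\nu Q^{j-1}(U>y,\ W>\delta\log y)$ for $j\in\mathcal J$. Number the events of the burst $1,\dots,j$. By (18), the event $W_1>\delta^{-1}\log y$ is negligible, so we may assume

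$$\delta^{-1}\log y\ge W_1>\dots>W_j>\delta\log y.$$

All estimates below are uniform on this region. Every point of it is attainable for large $y$, because after event $i$ the variance can fall as far as $\sigma_i\psi(3/2)\le K$.

Put $S_i=W_1+\dots+W_i$. By (U2), $z_1\sim e^{W_1}$. Also $x_{i+1}\ge z_i(W_{i+1}/W_i)^3/\sqrt3\ge cy^\delta$. Conservation of $\sigma$ and $\psi(x)^3\sim x$ then give, by induction,

$$x_{i+1}\sim e^{S_i}(W_{i+1}/W_1)^3,\qquad z_j\sim e^{S_j}(W_j/W_1)^3.$$

By (16), the gaps inside the burst tend to zero. The conditional density of $W_{i+1}$ is $\beta e^{-\beta G_{i+1}}/(2x_{i+1}-3)$. The joint density of $(W_1,\dots,W_j)$ is therefore

$$(1+o(1))\,A\beta\Big(\frac\beta2\Big)^{j-1}\prod_{i=2}^j\Big(\frac{W_1}{W_i}\Big)^3\exp\Big\{-\beta W_1-\sum_{i<j}S_i\Big\}.$$

With $D_i=W_i-W_{i+1}$, comparison of coefficients gives

$$\beta W_1+\sum_{i<j}S_i=\gamma S_j+\sum_{i<j}\mu_iD_i,\qquad \mu_i=(j-i)\Big(\frac\beta j+\frac i2\Big)>0.$$

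On the region, $U\sim c_Uz_j/W_j^k$, where $(c_U,k)=(2,2)$ for $\lambda$ and $(1,3)$ for $\sigma^{-3}$. Put

$$Y=\frac y{c_U}\Big(\frac{\log y}j\Big)^k,\qquad \zeta=S_j-\log Y.$$

The change of variables to $(\zeta,D)$ has Jacobian $1/j$. The ratios $W_1/W_i$ are bounded, and $U>y$ implies $\zeta\ge-K$. For fixed $(\zeta,D)$, every $W_i\sim j^{-1}\log y$ and $U/y\to e^\zeta$.

By dominated convergence, the probability is asymptotic to

$$\frac{A\beta(\beta/2)^{j-1}}{j\gamma\prod_{i<j}\mu_i}\,Y^{-\gamma}=Ac_jY^{-\gamma}.$$

Summing over $j\in\mathcal J$,

$$\Pr(U>y)\sim A\sum_{j\in\mathcal J}c_j\Big(\frac{c_Uj^k}{y\log^ky}\Big)^\gamma.\tag{21}$$

For $U=\lambda$, this is (7).

### F. The loss of one gap

By (12), the integrated rate over gap $n$ is

$$J_n=\frac1{3\sigma_{n-1}}\int_{x_n}^{z_{n-1}}\frac{dx}{x^{1/2}(x-1)^{5/6}}\le\frac{3\omega}{\sigma_{n-1}}.\tag{22}$$

By (21), the tail of $3\omega/\sigma$ is the right side of (8).

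For the matching lower bound, consider the event

$$3\omega/\sigma_{n-1}>(1+\varepsilon)y,\qquad W_{n-1}>\delta\log y,\qquad G_n>\varepsilon.$$

On it, $z_{n-1}\to\infty$ and, by (16), $x_n\to1$ uniformly. Hence $J_n>y$ for large $y$. By (20), the condition on $W_{n-1}$ removes a vanishing fraction of the probability. The condition on $G_n$ contributes the factor $e^{-\beta\varepsilon}$. Letting $\varepsilon\downarrow0$ shows that $J_n$ has the tail (8).

Finally, $\ell_n=J_n-\beta G_n-\log(\lambda_n^-/\beta)$, where $\lambda_n^-=2x_n/W_n^2\le2/G_n^2$ by (16). Prolonging the gap by one time unit lowers $\lambda$ and, by (16) and (17), leaves $W\le G_n+K$. Thus $\lambda_n^-\ge2/(G_n+K)^2$, and

$$|\ell_n-J_n|\le K(1+G_n+|\log G_n|).\tag{23}$$

The right side has an exponential tail, which proves (8). ∎

## Appendix C. The Loss Threshold

This appendix proves Proposition 2. Both $J_n$ and $\ell_n$ are functions of $(X_{n-1},X_n)$, so by coupling we may assume stationarity.

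If $\alpha>1$, then $3\gamma>1$, and $J_n$ and $\ell_n$ are integrable. The strong law gives part 1, since the unfinished last gap contributes $o(T)$.

Now let $\alpha\le1$. Then $\mathcal J=\{1\}$, $c_1=1$, and

$$\Pr(J_1>y)\sim A\omega^\alpha(y\log y)^{-\alpha}.$$

Put $\Sigma_n=J_1+\dots+J_n$. By (23), almost surely $\mathcal R_T$ lies between $\Sigma_{N_T}$ and $\Sigma_{N_T+1}$, up to $O(T)$. The sums are monotone, $N_T/(\Lambda T)\to1$, and the normalizations are regularly varying and superlinear. It therefore suffices to treat $\Sigma_n$ and then put $n\sim\Lambda T$.

*The case $\alpha=1$.* Since $n\Pr(J_1>n)\to0$, we may truncate each term at $n$. The truncated mean is asymptotic to $A\omega\log\log n$, and the truncated second moment is $O(n/\log n)$. By the covariance bound, the truncated sum has variance $O(n^2/\log n)$. Chebyshev's inequality gives part 2.

*The case $\alpha<1$.* We use a blocking argument of the type in [14]. Put

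$$a_n=\frac{\alpha\omega(An)^{1/\alpha}}{\log n},\qquad \xi_k=1-e^{-uJ_k/a_n}.$$

Then $n\Pr(J_1>a_n)\to1$, and Karamata's theorem gives $n\mathbb E\xi_1\to\Gamma(1-\alpha)u^\alpha$. By (22), $\xi_1$ is bounded by a function of $X_0$ whose mean is $O(1/n)$.

By (U1), $1/\sigma_1$ is tight uniformly in $X_0$. Together with (22), this shows that $\mathbb E[\xi_k\mid X_0]\le\varepsilon_n$ for all $k\ge2$, for some deterministic $\varepsilon_n\to0$. Uniform ergodicity also gives $\mathbb E[\xi_k\mid X_0]\le K/n+K\varrho^k$. With $r=\lfloor n^{1/2}\rfloor$,

$$\sum_{k=2}^r\mathbb E\xi_1\xi_k\le\frac Kn\sum_{k=2}^r\min\{\varepsilon_n,\ K/n+K\varrho^k\}=o(1/n).$$

The Bonferroni inequalities yield $\mathbb E\prod_{k\le r}(1-\xi_k)=1-(1+o(1))\,r\mathbb E\xi_1$.

Divide $1,\dots,n$ into blocks of length $r$ separated by $\lfloor n^{1/4}\rfloor$ indices. Dropping the indices outside the blocks changes $\mathbb E\prod_{k\le n}(1-\xi_k)$ by $O(n^{-1/4})$. Factorizing over the blocks changes it by $o(1)$, by uniform ergodicity. Hence $\mathbb Ee^{-u\Sigma_n/a_n}\to e^{-\Gamma(1-\alpha)u^\alpha}$, which proves (9). ∎

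## Appendix D. The Explicit Update

This appendix proves Proposition 3, and its constants may depend on $\Delta$. By Lemma 1 we may start in $z\ge1$. Put $l=\log H$ and $\phi=l^2/(4\beta\log l)$. We must show that $\log\mathcal R_T\sim\phi$.

*Step 1: the gain.* Write $g=V'$. By (13),

$$s'\ge\frac{2\Delta\,e^{gC}}{(g+q)^2}.\tag{24}$$

For $C\ge1$ the right side is at least $c$, so the next gain is at most $1/s'\le K$. In every bin, $z\ge1$ gives

$$g=v-\frac{v^2s}{1+vs}\le v-\frac{2\Delta}{1+2\Delta/v}.$$

Here $v$ is the previous gain plus $3\Delta$. A large gain therefore grows by at most $(1+\varepsilon)\Delta$ per bin. If $n(i)$ is the number of zero bins immediately before bin $i$, then

$$g(i)\le(1+\varepsilon)\Delta\,n(i)+K_\varepsilon.\tag{25}$$

*Step 2: upper bound.* The variables $n(i)$ and $C(i)$ are independent, and $\Pr(n(i)\ge n)\le e^{-mn}$. Hence $mn(i)+C(i)\log C(i)$ has exponential moments of every order below one, bounded in $i$. By Borel–Cantelli, almost surely for large $H$ and all $i\le H$,

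$$mn(i)+C(i)\log C(i)\le(1+\varepsilon)l.$$

In particular $C(i)\le l$. If $C(i)\le l^{1-\varepsilon}$, then $n(i)C(i)=o(\phi)$. Otherwise the arithmetic–geometric mean inequality gives

$$4(1-\varepsilon)\,m\,n(i)C(i)\log l\le(1+\varepsilon)^2l^2.$$

In either case, (25) yields $g(i)C(i)\le(1+O(\varepsilon))\phi$. Since (1) implies $s'\le\max(s,Ce^{gC})$, we obtain $\max_{i\le H}\log s(i)\le(1+o(1))\phi$.

*Step 3: lower bound.* Put

$$n=\Big\lceil\frac{(1-\varepsilon)l}{2m}\Big\rceil,\qquad C_*=\Big\lceil\frac{(1-\varepsilon)l}{2\log l}\Big\rceil.$$

A trial starts at the first unused bin with $s\le3l$ and occupies $n+1$ bins. It succeeds if these contain $n$ zeros followed by $C_*$. Given the past, it succeeds with probability $H^{-1+\varepsilon+o(1)}$. The probability that $\lfloor H/l^3\rfloor$ trials take place and all fail is therefore summable in $H$.

By Step 2, $C(i)\le l$ and $\log s(i)\le l^2$ for $i\le H$. While $s>3l$, and for large $H$,

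$$\log\frac{s'}s\le-\frac23\cdot\frac{qs}{1+qs}\le-\frac12.$$

The wait between trials is thus $O(l^2)$, and all $\lfloor H/l^3\rfloor$ trials finish before bin $H$. Almost surely, one of them succeeds for every large $H$.

In a successful trial, each zero lowers $\log s$ by at least $1/2$ while $qs>1$. Hence $qs\le1$ after $O(\log l)$ zeros. The gain does not depend on the current count, so Lemma 2 shows that the gain applied to $C_*$ is at least $(1-o(1))n\Delta$. By (24), the next prediction satisfies $\log s'\ge(1-o(1))(1-\varepsilon)^2\phi$.

*Step 4: the loss.* We have shown that $\max_{i\le H}\log s(i)\sim\phi$. Since $z\ge1$ and $v=O(H)$, also $\log s(i)\ge-Kl$. Thus $\mathcal R_T=\sum_{i\le H}s(i)+O(Hl^3)$. The sum lies between its largest term and $H$ times that term, and $\log H=o(\phi)$. This proves (10). ∎

## Appendix E. The Implicit Update

This appendix proves Proposition 4. Subscripts count zeros from the start of a run, and $t=(k+1)\Delta$. Every updated state satisfies $z\ge1$ and $sV<1$, where $V=v-q$. By (2), $s'\le\max(s,C)$, which is the no-overshoot property of [6]. Define

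$$\Psi=\frac{z^{1/3}}v=\Big(\frac s{2\Delta v}\Big)^{1/3},\qquad \Phi=\Psi+s.$$

With $d=vs'$, the update gives $de^d=vse^{vC}$ and $1/V'=1/v+s'$. Consequently,

$$\Psi'^3=\Psi^3\,e^{vC}(1+d)e^{-d}\,\frac{V'}{v'}=\frac{d(1+d)}{2\Delta v^2}\,\frac{V'}{v'}.\tag{26}$$

Both $\Psi$ and $s$ decrease on a zero count. For small $\Delta$, put

$$t_*=\log\frac{\log(1/\Delta)}\Delta,\qquad h=\int_1^{t_*}e^{(1/3-\beta)t}\,\frac{dt}t.$$

Then $h\asymp1$ for $\alpha>1$. For $\alpha\le1$, $h$ has the order stated in (11).

### A. Reduction to the predicted counts

Let $\eta=v-\log z$. We first show that $\eta'\le3+q$ after a positive count. This is clear if $V'<3$. If $V'\ge3$, then $v=V'(1+d)\ge V'+3d$, and (14) gives $z'\ge e^{v-3d}\ge e^{V'}$.

After a zero count, again $\eta'\le3+q$ if $V'<3$. If $V'\ge3$, use $\log(v'/v)\ge q/v'-d$ and $d\ge V's'\ge2qV'/(3v'^2)$ to obtain

$$\begin{aligned}\eta'-\eta&=q-dV'+d-2\log(v'/v)\le q-d(V'-3)-\frac{2q}{v'}\\&\le q-\frac{2q}3\Big(\frac{V'}{v'}\Big)^2\le\Delta+4\Delta^2.\end{aligned}$$

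Every zero run that starts with $\eta\le3+q$ therefore satisfies

$$v_k\le\log z_k+3+q+(1+4\Delta)t.\tag{27}$$

It follows that $s_k/\Delta=2z_k/v_k^2\ge c(1+t)^{-2}$.

The conditional mean loss of a bin is $s-m+m\log(m/s)$, which is at least $s/2-m$. Since run lengths are geometric,

$$\frac12\sum_{i\le H}\mathbb Es(i)-\beta T\le\mathbb E\mathcal R_T\le\sum_{i\le H}\mathbb Es(i)+KT+O(1).\tag{28}$$

Here $K$ is uniform for bounded $\Delta$. The term $O(1)$ covers the initial zero run and does not depend on $T$.

If $s'\ge C+1/q$, then (2) gives $s'\le s/e$. Thus $s'\le s/e+C+1/q$ in all cases, so $\sup_i\mathbb Es(i)<\infty$ and $\overline r(\Delta)<\infty$. From now on $\Delta$ is small, and $K$ and $c$ do not depend on it.

### B. The predicted count of a zero run

**Lemma 4.** *Along a zero run from an updated state, $\sum_{k\ge0}s_k\le9\Phi_0$. If $q\Psi_0\le1$ and $n=\lceil1/(q\Psi_0)\rceil$, then $1/V_0+\sum_{k=1}^ns_k\ge c\Psi_0$.*

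*Proof.* Write

$$s'=\Big(\frac1{v'}-\frac1v\Big)+\frac q{V'v'}.$$

If $q/V'\le7$, then (26) and $\Psi'\ge1/v'$ give

$$\Psi-\Psi'\ge\Psi'\{(1+q/V')^{1/3}-1\}\ge\frac q{7V'v'}.$$

If $q/V'>7$, then $d\ge qs'>6$, and $q/(V'v')\le s'+1/q\le s-s'$. In both cases $q/(V'v')\le7(\Phi-\Phi')$. Summing, and using $1/v_k\le\Phi_0$ and $s_0\le\Phi_0$, proves the upper bound.

For the lower bound, put $M=1/V_0+\sum_{k=1}^ns_k$. We may assume $M\le\Psi_0$. Then $1/V_k\le M$ for $k\le n$, so $\sum_{k=0}^nq/V_k\le3$.

Let $d_k=v_{k-1}s_k$. We have $d_{k+1}\le(1+q/V_k)V_ks_k$, with $V_0s_0<1$ and $V_ks_k=d_k/(1+d_k)$ for $k\ge1$. Hence

$$\frac1{d_1}\ge\frac1{1+q/V_0},\qquad \frac1{d_{k+1}}\ge\frac{1+1/d_k}{1+q/V_k}.$$

These inequalities give $d_k\le e^3/k$. Since $(1+d)e^{-d}\ge e^{-d^2/2}$, (26) yields $\Psi_n\ge c\Psi_0$. Therefore

$$M\ge ns_n=2n\Delta v_n\Psi_n^3\ge c\Psi_0^2/M.\qquad∎$$

### C. Drift between positive counts

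Start just after a positive count, and mark with a star the state after the next positive count $C$. This count follows exactly $k$ zeros with probability $p_k=(1-e^{-m})e^{-mk}\le K\Delta e^{-\beta t}$. Independently of $k$, it has the zero-truncated Poisson law. We prove that

$$\mathbb E\Phi^*\le\tfrac12\Phi_0+Kh.\tag{29}$$

*Terms with $v_k\le1$.* Here $\Phi^*\le e^C\Phi_k$, and $\mathbb Ee^C\le K$. Put $i=\lfloor k/2\rfloor$.

If $qs_i>1$, then each earlier zero had $d>1/2$, and $\Psi_i\le2s_i$. Hence $\Phi_k\le3e^{-i/2}\Phi_0$. Otherwise Lemma 2, applied from step $i$, gives $\Phi_k\le\min(\Phi_0,K/t)\le(K\Phi_0/t)^{1/2}$.

These terms contribute at most $K\Delta\Phi_0+K\Phi_0^{1/2}\le\frac12\Phi_0+K$.

*Terms with $v_k>1$.* We may assume $qs_0\le1$. Indeed, states with $qs>1$ have $v<2q$, so the first later state with $qs\le1$ has $\eta\le v<3q$. Restarting the run there preserves (27) and only increases the weights $p_k$.

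An updated state with $v\ge1/2$ has $sv\le2sV<2$. Thus $s^*\le2C$ and $\Psi^{*3}\le s^*(1+s^*)/(2\Delta)$. The term $s^*$ contributes $O(1)$. Counts $C\ge2$ contribute $O(\Delta^{2/3})$ to $\mathbb E\Psi^*$. It remains to bound $\Psi^*$ for $C=1$.

Suppose first that $t\le1/6$. The variance grows by at most $q$ per bin, so $v_i\ge1/2$ for all $i\le k$. Each zero step then has $d<2$ and raises $1/s$ by at least $v_ie^{-d}\ge e^{-2}/2$. Also $1/s_0\ge1/4$. Hence $s_k\le K/(k+1)$, and (27) gives

$$z_k\le Kv_k^2/t\le K(1+\log z_k)^2/t.$$

Thus $z_k\le Kt^{-9/8}$. By (26) and (27), $\Psi^*\le Kz_k^{2/3}\le Kt^{-3/4}$, so these terms contribute $O(1)$.

Now suppose that $t>1/6$. Lemma 2 and (27) give $z_k\le Kv_k^2/t^2\le K(1+\log z_k)^2$. Hence

$$z_k\le K,\qquad ct\le v_k\le(1+4\Delta)t+K,\qquad de^d=2\Delta z_ke^{v_k}/v_k,$$

where $d=v_ks^*$.

For $t\le t_*$, Lemma 2 sharpens this to $v_k=t+O(1)$, and so $d\le K$. Also $1/V^*\le3$. The first form of (26) gives

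$$\Psi^*\asymp e^{t/3}/t.\tag{30}$$

For $t>t_*$, we have $d\le K(1+t-t_*)$. The second form of (26) gives

$$\Psi^*\le K(1+t-t_*)\,e^{t_*/3}/t_*.$$

Summing both bounds against $p_k$ gives at most $Kh$, which proves (29).

### D. Proof of Proposition 4

*Upper bound.* Let $\Phi^{(n)}$ be the potential after the $n$th positive count, and let $B\le H$ be the number of positive counts in $H$ bins. The event $\{B\ge n\}$ is determined at the $n$th positive count. By (29), the finite quantity $F=\mathbb E\sum_{n\le B+1}\Phi^{(n)}$ satisfies

$$F\le\mathbb E\Phi^{(1)}+\tfrac12F+Kh\,\mathbb EB.$$

Since $\mathbb EB\le\beta T$, Lemma 4 gives $\sum_{i\le H}\mathbb Es(i)\le KhT+O(1)$. By (28), $\overline r(\Delta)\le Kh$.

*Lower bound.* Let $\alpha\le1$, and fix a large constant $t_0$. At a bin $i$ with $qs(i)\le1$, consider the following pattern: a count of one, then $k$ zeros with $t\in[t_0,t_*]$, then a count of one, then $\lceil1/q\rceil$ zeros. Its conditional probability is at least $c\Delta^2e^{-\beta t}$.

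The first count leaves $qs\le1$, and $v_k>1$ by Lemma 2. Thus (30) applies at the second count, with $1\le\Psi^*\le1/q$ and $1/V^*\le3$. By Lemma 4 and the choice of $t_0$, the predictions produced by the last run sum to at least $ce^{t/3}/t$.

Distinct occurrences of such patterns have distinct last runs. Summing over $k$ and $i$ gives

$$\sum_{i\le H}\mathbb Es(i)\ge c\Delta h\sum_{i\le H}\Pr(qs(i)\le1)-O(1).$$

The same sum is at least $q^{-1}\sum_{i\le H}\Pr(qs(i)>1)$, and $q^{-1}\ge\Delta h$. Adding the two bounds shows that it is at least $chT-O(1)$. By (28), $\underline r(\Delta)\ge ch-\beta$. Since $h\to\infty$, this proves (11). ∎
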